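# A Nearly Optimal Self-Adaptive Implicit Method for Monotone Variant Variational Inequalities on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit method reduces a monotone variant variational inequality to a sequence of equations $F(u)+Hu=z$, and a self-adaptive method chooses $H$ from the earlier iterates. For the box $[-1,1]^n$, we determine up to logarithmic factors how many exactly solved equations are needed. If $F$ is continuous and monotone and a bound on the size of a solution is known, a diagonal rule reduces the maximum norm of the residual to $\varepsilon$ with $\widetilde O(\min\{(n/\varepsilon)^{1/3},\sqrt n\})$ equations. For nonlinear $F$ we prove a matching lower bound, which allows randomization and arbitrary positive definite matrices. The method also solves $\ell_\infty$ regression in $d$ variables to relative accuracy $\varepsilon\ge d^{-1/2}$, with high probability, using $\widetilde O(d^{1/3}\varepsilon^{-1/3})$ weighted least-squares solves. The best earlier bound known to us is $\widetilde O(\min\{d^{1/3}\varepsilon^{-2/3},\sqrt d\})$.

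## 1. Introduction

Given a closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variant variational inequality $\mathrm{VVI}(\Omega,F)$ asks for $u$ with

$$F(u)\in\Omega,\qquad (y-F(u))^\top u\ge0\quad\forall y\in\Omega. \tag{1.1}$$

Its solutions are the zeros of the residual $e(u):=F(u)-P_\Omega[F(u)-u]$. We call $u$ an *$\varepsilon$-solution* if $\|e(u)\|_\infty\le\varepsilon$.

He's implicit method [2] solves (1.1) through unconstrained equations

$$F(u)+Hu=z, \tag{1.2}$$

with $H$ positive definite. We call the exact solution of one such equation an *implicit step*. The speed of the method depends strongly on $H$. Following [3], Ge and Han [1] take $H=\beta_kM^{-1}$ and adjust $\beta_k$ during the run. They prove convergence when the adjustments are summable. In their box-constrained tests, the iteration count hardly depends on the initial parameter or on the dimension. Related convergence theorems are given in [4, 5].

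These results do not say how much self-adaptation can achieve. We therefore ask how many implicit steps are needed when $H$ and $z$ may be chosen in any way. We answer this for

$$\Omega=[-1,1]^n,$$

to which every bounded box with nonempty interior reduces by a shift and a diagonal scaling. The standing assumptions are as follows.

**Assumption A.** A number $U\ge1$ is known such that (1.1) has a solution $\hat u$ with $\|\hat u\|_1\le U$.

**Assumption B.** $F$ is continuous and monotone on $\mathbb R^n$.

Throughout, $0<\varepsilon\le1/2$ and $L:=\ln((n+U)/\varepsilon)$, and $\widetilde O$ hides powers of $L$. We prove three results.

1. With self-adaptive diagonal matrices, $O(L^3\min\{(n/\varepsilon)^{1/3},\sqrt n\})$ implicit steps suffice. If $F$ takes its values in a known affine subspace of dimension $d$, then $O(L^3((d/\varepsilon)^{1/3}+1/\varepsilon))$ steps suffice (Theorems 3.4 and 3.5).
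2. For large $n$ and $U=n^3$, every randomized method needs order $\min\{(n/\varepsilon)^{1/3},\sqrt n\}/\ln^4n$ implicit steps on some nonlinear $F$. This holds even with full nonsymmetric matrices and free derivative information (Theorem 4.4).
3. With high probability, $\ell_\infty$ regression in $d$ variables is solved to relative accuracy $\varepsilon$ by $\widetilde O((d/\varepsilon)^{1/3}+1/\varepsilon)$ weighted least-squares solves (Theorem 5.1).

The $\sqrt n$ upper bound is not new in substance: Tran-Dinh, Sun and Lu [6] obtain such a bound for monotone inclusions by path following.

The exponent $1/3$ originates in the width reduction of Christiano et al. [7] for maximum flow. For $\ell_\infty$ regression with $n$ rows, Ene and Vladu [8] obtained $\widetilde O(n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ solves, and Carmon et al. [9] obtained $\widetilde O(n^{1/3}\varepsilon^{-2/3})$; see also [10]. Jambulapati, Liu and Sidford [11] replaced $n$ by $d$. The interior-point method of Lee and Sidford [12] uses $\widetilde O(\sqrt d)$ solves. The results [7–12] concern convex minimization. Ours needs no objective function and improves the exponent of $1/\varepsilon$ from $2/3$ to $1/3$. At $\varepsilon=d^{-1/4}$, for example, it gives $d^{5/12}$ where [11] and [12] both give $d^{1/2}$.

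The earlier lower bounds known to us concern particular interior-point methods [13], Euclidean proximal oracles [14], ball oracles [9], or matrix-vector products [15]. They do not cover (1.2) with a freely chosen $H$.

Our method borrows exponential multiplier updates [16], step damping in the spirit of [17], and the use of Lewis weights from [11]. The gain comes from a barrier term that gives each constraint its own step size. The lower bound adapts the hidden chain of Nemirovski [18] and the wall of Bubeck et al. [19] to Minty's parametrization of monotone mappings [20].

Section 2 collects preliminaries. Section 3 presents and analyzes the method, Section 4 proves the lower bound, and Section 5 treats regression. Section 6 concludes.

## 2. Preliminaries

Products, quotients and functions of vectors are taken componentwise. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\|q\|_w^2:=\sum_iw_iq_i^2$. On the box,

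$$e_i(u)=\operatorname{median}\{F_i(u)-1,\ u_i,\ F_i(u)+1\}. \tag{2.1}$$

Put

$$m:=2n,\qquad A:=\begin{pmatrix}I\\-I\end{pmatrix},\qquad G(\lambda):=\mathbf 1+AF(A^\top\lambda).$$

The mapping $G$ is continuous and monotone on $\mathbb R^m$, and $G_i+G_{n+i}=2$. The vectors $\hat\lambda:=(\hat u_+,\hat u_-)$ and $\hat s:=G(\hat\lambda)$ are nonnegative and orthogonal, and $\|\hat\lambda\|_1\le U$.

**Lemma 2.1.** *(a) For a positive vector $D$, the equation $\xi+DG(\xi)=r$ is solved by one implicit step with diagonal $H$.*

*(b) Let $t\ge0$, $\lambda\ge0$ and $s=G(\lambda)$. If $s_i\ge-t$ and $\min\{\lambda_i,s_i\}\le t$ for all $i$, then $\|e(A^\top\lambda)\|_\infty\le t$.*

*Proof.* (a) The matrix $A^\top\operatorname{diag}(D)A$ is positive diagonal. Solve $u+A^\top\operatorname{diag}(D)AF(u)=A^\top(r-D)$ and put $\xi=r-D(\mathbf 1+AF(u))$. Then $A^\top\xi=u$.

(b) With $u=A^\top\lambda$ we have $e_i(u)=\max\{-s_{n+i},\min\{u_i,s_i\}\}\le t$, because $u_i\le\lambda_i$. The lower bound is symmetric. □

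Let $\mathcal W$ be a known affine subspace of dimension $d\ge1$ that contains the range of $F$. One may always take $\mathcal W=\mathbb R^n$. The range of $G$ lies in $\mathcal S:=\mathbf 1+A\mathcal W$. Let $R$ be the direction space of $\mathcal S$, and let $Z$ be a basis matrix of $R$ with rows $z_i^\top$. For $w\ge0$ with $Z^\top\operatorname{diag}(w)Z$ nonsingular, define

$$\ell_i(w):=z_i^\top(Z^\top\operatorname{diag}(w)Z)^{-1}z_i=\max\{q_i^2:\ q\in R,\ \|q\|_w\le1\}. \tag{2.2}$$

If $\mathcal W=\mathbb R^n$, then $\ell_i(w)=\ell_{n+i}(w)=1/(w_i+w_{n+i})$.

An *estimate* of a vector $b\ge0$ is any $\tilde b$ with $b\le\tilde b\le2b$. Exact values may be used everywhere; estimates matter only in Section 5. The construction in the next lemma is from [21].

**Lemma 2.2.** *Each $\ell_i$ is convex, nonincreasing and homogeneous of degree $-1$, and $w^\top\ell(w)=d$. From $\lceil\log_2(2m)\rceil$ estimates of $\ell$ one obtains $\bar w\ge0$ with $\|\bar w\|_1\le4d$ and $\ell(\bar w)\le\mathbf 1$.*

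*Proof.* Indices with $z_i=0$ can be ignored. For the others, $1/\ell_i(w)=\min\{\|q\|_w^2:q\in R,\ q_i=1\}$ is concave, so $\ell_i$ is log-convex. The other properties, as well as $w_i\ell_i(w)\le1$, follow from (2.2).

Let $T=\lceil\log_2(2m)\rceil$, $w^1=(d/m)\mathbf 1$ and $w^{j+1}=w^j\tilde\ell(w^j)$. Then $\|w^j\|_1\le2d$, and
$$\prod_{j\le T}\ell_i(w^j)\le w_i^{T+1}/w_i^1\le2^T.$$
By log-convexity, $\ell\le2$ at the average of $w^1,\dots,w^T$. Take $\bar w$ to be twice this average. □

## 3. Self-Adaptive Implicit Method and Complexity Analysis

Define

$$\alpha:=\frac{\varepsilon}{40L},\qquad \Theta:=U+m,\qquad \mathcal I:=[\alpha^2/3,\Theta],\qquad K:=\max\Big\{\Big(\frac d\alpha\Big)^{1/3},\frac{1000}\alpha\Big\},$$

$$\psi(t):=\frac{\alpha^2}{t}-\alpha\ln\frac t\alpha\qquad(t>0).$$

The method approximates the solution of the regularized equation $G(\lambda)=\psi(\lambda)$. It runs in stages. Each stage has a parameter $\nu>0$ and a barrier term

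$$b(\lambda):=\nu\,\ell(\lambda+\nu\bar w)=\ell(\lambda/\nu+\bar w).$$

By Lemma 2.2, each $b_i$ is convex in $\lambda$ and nondecreasing in $\nu$, and

$$0\le b(\lambda)\le\mathbf 1,\qquad \lambda^\top b(\lambda)\le d\nu. \tag{3.1}$$

### 3.1. The Method

**(S0)** Set $\lambda^0=\mathbf 1$ and $\nu=m\Theta$.

**(S1)** If $1600\,d\,\Theta\nu\le\varepsilon^2\alpha^2$, go to (S5). Otherwise start a stage. Take an estimate $\tilde b^0$ of $b(\lambda^0)$ and put

$$\tau:=\frac1{K(\alpha\mathbf 1+\tilde b^0)},\qquad D_0:=K(\lambda^0+\nu\bar w),\qquad \lambda:=\lambda^0 .$$

During the stage, $E:=\tau\lambda$ and $D:=D_0+2E$ always refer to the current $\lambda$. Let $v$ be the projection of $\psi(\lambda^0)$ onto $\mathcal S$ in the norm $\|\cdot\|_D$.

**(S2)** While $\tau_i|v_i|>0.01$ for some $i$, replace $v$ by its projection onto $\{s\in\mathcal S:|s_i|\le3\}$ in the norm $\|\cdot\|_D$.

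**(S3)** Take an estimate $\tilde b$ of $b(\lambda)$ and put $a:=\psi(\lambda)+\tilde b-v$. By one implicit step, find $\xi$ and $q$ with

$$\xi=\lambda+Ea-Dq,\qquad G(\xi)=v+q. \tag{3.2}$$

Let $\theta$ be the largest number in $(0,1]$ with $\theta\|\tau q\|_\infty\le0.01$. Replace $(\lambda,v)$ by

$$\lambda^+:=P_{\mathcal I^m}\big[\lambda\exp(\theta\tau(a-q))\big],\qquad v^+:=v+\theta q .$$

**(S4)** If the numbers $\theta$ of this stage sum to less than $500LK$, go to (S2). Otherwise let $\lambda^0$ be the $\theta$-weighted average of the vectors $\lambda$ with which (S3) was entered in this stage. Halve $\nu$ and go to (S1).

**(S5)** Return the solution of $F(u)+u=A^\top\big(\lambda^0+\tfrac12\psi(\lambda^0)\big)$.

Throughout the run, $\lambda\in\mathcal I^m$, $v\in\mathcal S$, $q\in R$ and $\tau_i\le10^{-3}$. When $\mathcal W=\mathbb R^n$, all operations other than the implicit step are componentwise.

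### 3.2. Analysis

Since $L\ge\ln4$ and $\Theta\ge3$, we have $\Theta/\alpha\le80Le^L\le e^{5L}$. Hence the endpoints of $\mathcal I$ have ratio at most $e^{10L}$, and

$$-\varepsilon/8\le\psi(t)\le3+\varepsilon/8,\qquad \alpha/\Theta\le-\psi'(t)\le4/t\qquad(t\in\mathcal I). \tag{3.3}$$

**Lemma 3.1.** *There is $\lambda^*\in\mathcal I^m$ with $s^*:=G(\lambda^*)=\psi(\lambda^*)$. Moreover $\|s^*\|_\infty\le3$, and $u^*:=A^\top\lambda^*$ satisfies $\|e(u^*)\|_\infty\le\varepsilon/8$.*

*Proof.* The mapping $-\psi$ is the subdifferential of a closed supercoercive convex function. So $G-\psi$ is maximal monotone and coercive, and it has a zero $\lambda^*>0$. Monotonicity gives

$$0\le(\lambda^*-\hat\lambda)^\top(s^*-\hat s)\le(\lambda^*-\hat\lambda)^\top s^* .$$

Suppose that $t:=\|\lambda^*\|_\infty$ satisfies $\ln(t/\alpha)\ge1$. Since $x\psi(x)\le2\alpha^2$ for all $x>0$, the right side is at most $2m\alpha^2-\alpha(t-U)\ln(t/\alpha)$. Thus $t\le U+2m\alpha\le\Theta$. If $\ln(t/\alpha)<1$, then $t\le\Theta$ is obvious.

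It follows that $s_i^*\ge-\varepsilon/8$ for all $i$. Since $s_i^*+s_{n+i}^*=2$, every component of $s^*$ is less than $3\le\psi(\alpha^2/3)$. Hence $\lambda^*\in\mathcal I^m$.

Finally, $\psi(\alpha)=\alpha$ gives $\min\{\lambda_i^*,s_i^*\}\le\alpha$, and Lemma 2.1(b) applies. □

We measure the error by

$$\rho(\lambda):=(\lambda-\lambda^*)^\top(s^*-\psi(\lambda))=\sum_i\Big[\alpha^2\frac{(\lambda_i-\lambda_i^*)^2}{\lambda_i\lambda_i^*}+\alpha(\lambda_i-\lambda_i^*)\ln\frac{\lambda_i}{\lambda_i^*}\Big],$$

$$V(\lambda):=\rho(\lambda)+(\lambda^*)^\top b(\lambda).$$

Both functions are nonnegative and convex. For $\lambda\in\mathcal I^m$,

$$\|\psi(\lambda)-s^*\|_\lambda^2\le8\rho(\lambda). \tag{3.4}$$

To see this, it suffices to show $\lambda_i|\psi(\lambda_i)-s_i^*|\le8|\lambda_i-\lambda_i^*|$. If $\lambda_i^*\le\lambda_i/2$, use $|\psi(\lambda_i)-s_i^*|\le4$. Otherwise, $|\psi'|\le8/\lambda_i$ between the two points.

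Within a stage we use the potential

$$\Phi(\lambda,v):=\sum_i\frac{\mathrm{KL}_i(\lambda_i)}{\tau_i}+\frac12\|v-s^*\|_D^2,\qquad \mathrm{KL}_i(t):=\lambda_i^*\ln\frac{\lambda_i^*}{t}-\lambda_i^*+t\ge0 .$$

**Lemma 3.2.** *Each execution of (S3) satisfies*

$$\Phi(\lambda^+,v^+)-\Phi(\lambda,v)\le\theta\Big(3d\nu-\tfrac12V(\lambda)-\tfrac12\|q\|_{D_0}^2\Big). \tag{3.5}$$

*Proof.* Put $g:=\psi(\lambda)+\tilde b-s^*$, so that $v-s^*=g-a$. By (3.2) and monotonicity,
$$(\lambda+Ea-Dq-\lambda^*)^\top(v+q-s^*)\ge0.$$
Rearranging gives

$$(\lambda-\lambda^*)^\top(a-q)+(Dq)^\top(v-s^*)\le(\lambda-\lambda^*)^\top g+(Ea)^\top(g-a+q)-\|q\|_D^2. \tag{3.6}$$

Let $t:=\theta\tau(a-q)$. By (S2), the choice of $\theta$ and $\tau_i\le10^{-3}$, we have $|t_i|\le0.03$ and $\tau_i|v_i^+-s_i^*|\le0.03$. The change in $\Phi$ has three parts.

First, projection onto $\mathcal I$ does not increase $\mathrm{KL}_i$, and $e^{t_i}-1-t_i\le0.6t_i^2$. So the first term of $\Phi$ increases by at most
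$$\theta(\lambda-\lambda^*)^\top(a-q)+0.6\,\theta\|a-q\|_E^2 .$$

Second, with $D$ held fixed, the second term increases by at most
$$\theta(Dq)^\top(v-s^*)+\tfrac\theta2\|q\|_D^2 .$$

Third, the change of $D$ adds $\sum_i(E_i^+-E_i)(v_i^+-s_i^*)^2$. Here $E_i^+-E_i\le2E_i|t_i|$ and $v^+-s^*=g-a+\theta q$. So this part is at most
$$0.06\,\theta\sum_iE_i(|a_i|+|q_i|+|g_i|)^2\le0.18\,\theta\big(\|a\|_E^2+\|q\|_E^2+\|g\|_E^2\big).$$

Add the three parts, and use (3.6) and $D=D_0+2E$. Dropping the index, the coefficient of $\theta E_i$ is

$$ag-0.22a^2-0.2aq-0.22q^2+0.18g^2\le3g^2,$$

where we used $ag\le0.1a^2+2.5g^2$ and $-0.2aq\le0.1(a^2+q^2)$. Hence

$$\Phi(\lambda^+,v^+)-\Phi(\lambda,v)\le\theta\Big((\lambda-\lambda^*)^\top g+3\|g\|_E^2-\tfrac12\|q\|_{D_0}^2\Big).$$

By (3.1), $(\lambda-\lambda^*)^\top g\le2d\nu-V(\lambda)$. By (3.1) and (3.4), $\|g\|_E^2\le10^{-3}(16\rho(\lambda)+8d\nu)$. These bounds imply (3.5). □

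**Lemma 3.3.** *Suppose a stage starts with $V(\lambda^0)\le16d\nu$. Then it performs $O(LK)$ implicit steps and projections, and the average formed in (S4) has $V\le8d\nu$.*

*Proof.* We first bound the initial potential $\Phi_0$. We have $\alpha\sum_i\mathrm{KL}_i(\lambda_i^0)\le\rho(\lambda^0)$ and $\mathrm{KL}_i(\lambda_i^0)\le10L\lambda_i^*+\lambda_i^0$. So the first term of $\Phi_0$ is at most
$$K\big(20LV(\lambda^0)+2d\nu\big)\le322LKd\nu.$$
Since $s^*\in\mathcal S$, (3.3) and (3.4) bound the second term by
$$\tfrac12\|\psi(\lambda^0)-s^*\|_D^2\le\tfrac12\big(16K\rho(\lambda^0)+16K\nu\|\bar w\|_1\big)\le160Kd\nu .$$
Thus $\Phi_0\le500LKd\nu$.

The next estimate is the source of the exponent $1/3$. For $q\in R$, (2.2) gives $q_i^2\le b_i(\lambda^0)\|q\|_{D_0}^2/(K\nu)$. Also $\tau_i^{-2}\ge4K^2\alpha\,b_i(\lambda^0)$, by the inequality of arithmetic and geometric means. Therefore

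$$\|q\|_{D_0}^2\ge4K^3\alpha\nu\|\tau q\|_\infty^2\ge4d\nu\|\tau q\|_\infty^2\qquad(q\in R). \tag{3.7}$$

If $\theta<1$, then $\|\tau\theta q\|_\infty=0.01$. So the term $\frac\theta2\|q\|_{D_0}^2$ in (3.5) is at least $2\cdot10^{-4}d\nu$.

A projection in (S2) is onto a convex set containing $s^*$. It moves $v$ by some $q'\in R$ with $\tau_i|q_i'|\ge0.007$. So it decreases $\Phi$ by at least $\frac12\|q'\|_D^2\ge10^{-5}d\nu$.

Now sum over the stage. Since $\Phi\ge0$ and $\sum\theta\le500LK+1$, these decreases total at most $\Phi_0+3d\nu\sum\theta=O(LKd\nu)$. Hence there are $O(LK)$ projections and steps with $\theta<1$. There are at most $500LK+1$ steps with $\theta=1$.

The same summation gives, at the end of the stage,
$$\frac{\sum\theta V(\lambda)}{\sum\theta}\le6d\nu+\frac{2\Phi_0}{500LK}\le8d\nu .$$
Convexity of $V$ finishes the proof. □

**Theorem 3.4.** *Let Assumptions A and B hold, and let the range of $F$ lie in a known affine subspace of dimension $d\ge1$. Then the method returns an $\varepsilon$-solution after*

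$$O\big(L^{7/3}(d/\varepsilon)^{1/3}+L^3/\varepsilon\big)$$

*implicit steps, all with diagonal $H$. The same bound holds for the number of projections and estimates.*

*Proof.* Initially $V(\mathbf 1)\le5m\Theta\le16d\nu$. Halving $\nu$ does not increase $V$. So by Lemma 3.3, $V(\lambda^0)\le16d\nu$ holds at every visit to (S1). There are $O(L)$ stages, which gives the count $O(L^2K)$.

At (S5) we have $\rho:=\rho(\lambda^0)\le\varepsilon^2\alpha^2/(100\Theta)$. By (3.3) and (3.4),
$$\|\lambda^0-\lambda^*\|^2\le\Theta\rho/\alpha,\qquad \|\psi(\lambda^0)-s^*\|^2\le24\rho/\alpha^2 .$$
Since $F(u^*)+u^*=A^\top(\lambda^*+\frac12s^*)$, the output satisfies
$$\|F(u)+u-F(u^*)-u^*\|\le5\sqrt{\Theta\rho}/\alpha\le\varepsilon/2 .$$
By monotonicity, $\|u-u^*\|$ and $\|F(u)-F(u^*)\|$ are both at most $\varepsilon/2$. Now (2.1) and Lemma 3.1 give $\|e(u)\|_\infty\le\varepsilon/8+\varepsilon/2$. □

For very small $\varepsilon$ we switch to path following, as in [6]. We include the short argument because our starting information and stopping rule are different.

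**Theorem 3.5.** *Under Assumptions A and B, an $\varepsilon$-solution can be found deterministically with $O(L^3\min\{(n/\varepsilon)^{1/3},\sqrt n\})$ implicit steps with diagonal $H$.*

*Proof.* If $\varepsilon\ge n^{-1/2}$, then $1/\varepsilon\le(n/\varepsilon)^{1/3}$, and Theorem 3.4 applies with $d=n$. It remains to give a method with $O(\sqrt nL)$ steps.

Let $\sigma=\varepsilon/(2U)$, and form $G_\sigma$ from $F+\sigma I$ in the way $G$ was formed from $F$. Solve $F(u^0)+\sigma u^0=0$. Monotonicity gives $\|u^0-\hat u\|\le2\sqrt n/\sigma$. Put $\mu=1+3\|u^0\|$ and $\lambda=\mu\mathbf 1+\frac12Au^0$. Then $s:=G_\sigma(\lambda)=\mathbf 1$, and

$$\lambda,s>0,\qquad\|\lambda s/\mu-\mathbf 1\|\le1/4. \tag{3.8}$$

Given (3.8), let $\mu^+=\mu/(1+1/(5\sqrt m))$. By one implicit step, solve
$$\lambda^+=\mu^+(2s-s^+)/s^2,\qquad s^+=G_\sigma(\lambda^+).$$
With $h=(s^+-s)/s$ we have $\lambda^+s=\mu^+(\mathbf 1-h)$. So $(\lambda^+-\lambda)^\top(s^+-s)\ge0$ yields $\|h\|\le\|\mathbf 1-\lambda s/\mu^+\|\le1/2$. Since $\lambda^+s^+=\mu^+(\mathbf 1-h^2)$, (3.8) is preserved.

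After $O(\sqrt nL)$ steps, $\mu\le\varepsilon^2/(32m)$. For $u=A^\top\lambda$ we have
$$\sigma(u-\hat u)^\top u\le(\lambda-\hat\lambda)^\top(s-\hat s)\le2m\mu ,$$
so $\sigma\|u\|\le\varepsilon/2+\sqrt{2m\mu}$. Lemma 2.1(b) for $F+\sigma I$, together with (2.1), gives $\|e(u)\|_\infty\le\sqrt{2\mu}+\sigma\|u\|\le\varepsilon$. □

## 4. A Lower Bound for All Implicit Methods

A *query* is either an evaluation of $F$ at a chosen point $u$, or an implicit step with any $z$ and any $H$ satisfying $x^\top Hx>0$ for $x\ne0$. The answer consists of $u$ and the germ of $F$ at $u$. In particular, it includes all derivatives that exist there. A method may use randomization and unlimited computation between queries.

The auxiliary letters of Sections 2 and 3 are reused with new meanings. Until Theorem 4.4 we assume $n^{-1/2}\le\varepsilon\le1/2$. All terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $\varepsilon$ and in the method.

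### 4.1. The Hard Mappings

Let $r=\lceil4\ln n\rceil$, and let $k$ be the largest multiple of $r$ not exceeding $(n/\varepsilon)^{1/3}/\ln^3n$. Put $\delta=1/(8k)$ and $B=\lceil(2000k\varepsilon)^2\rceil$. For large $n$,

$$n^{1/4}\le k\le\sqrt n/\ln^3n,\qquad (k+1)B\le\varepsilon n/2. \tag{4.1}$$

Starting from $\Lambda_0=\{1,\dots,n\}$, we draw *links* $(\sigma_t,S_t)$ for $t=1,\dots,k+1$. The sign $\sigma_t$ is fair and independent of the past. The set $S_t$ is a uniformly random subset of $\Lambda_{t-1}$, of size $1$ if $\sigma_t=1$ and of size $B$ if $\sigma_t=-1$. Put $\Lambda_t=\Lambda_{t-1}\setminus S_t$. Let $v_t$ be the unit vector in the direction

$$\mathbf 1_{S_t}-\frac{|S_t|}{|\Lambda_{t-1}|}\mathbf 1_{\Lambda_{t-1}},$$

and let $f_t=\sigma_tv_t$. The vectors $v_t$ are orthonormal and orthogonal to $\mathbf 1$.

Condition on the earlier links and on $\sigma_t$. By permutation symmetry, $\mathbb E\,v_tv_t^\top$ is the projector onto the zero-sum vectors supported on $\Lambda_{t-1}$, divided by $|\Lambda_{t-1}|-1$. Thus

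$$\mathbb E\,v_t=0,\qquad \mathbb E\,v_tv_t^\top\preceq\frac2nI,\qquad \mathbb E\,v_tv_t^\top\ \text{does not depend on }\sigma_t. \tag{4.2}$$

Let $J$ be the matrix with columns $v_1,\dots,v_k$. For $1\le s\le k$, put
$$\mathcal C_s=\{c\in\mathbb R^k:\ 1\ge c_1\ge\dots\ge c_s\ge0,\ c_t=0\text{ for }t>s\}.$$
The *level-$s$ data* of a point $p\in\mathbb R^n$ are the vectors $c\in\mathcal C_s$, $w$ and $g$ satisfying

$$w=p-Jc,\qquad g=J^\top w-\delta(1+\|w\|)\mathbf 1,\qquad g^\top(c'-c)\le0\quad\forall c'\in\mathcal C_s. \tag{4.3}$$

Equivalently, $c=P_{\mathcal C_s}[J^\top p-\delta(1+\|p-Jc\|)\mathbf 1]$. The right side is a contraction in $c$, because $\delta\sqrt k<1$. So $c$ exists, is unique and is continuous in $p$. It depends only on the first $s$ links. Define

$$T_s(p):=\sum_{t=1}^{s+1}\phi_tf_t,\qquad\text{where }\phi_1:=1,\quad\phi_{t+1}:=(1-\delta)c_t .$$

Let $T_s^\circ$ be $T_s$ with its last term omitted, and let $T:=T_k$. Then $T_s^\circ$ depends on the first $s$ links, and $T_s$ on the first $s+1$.

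**Lemma 4.1.** *(a) Writing $\Delta$ for the difference of the level-$s$ quantities at two points,*

$$\|\Delta p\|^2\ge\frac{\|\Delta T_s\|^2}{1-\delta}+\frac12\|\Delta w\|^2. \tag{4.4}$$

*In particular, $T_s$ and $T_s^\circ$ are strict contractions.*

*(b) Let $s<s'\le k$. Suppose the level-$s$ data of $p$ satisfy $\sum_{l=s+1}^jg_l<0$ for all $s<j\le s'$. Then the level-$s$ and level-$s'$ data coincide near $p$.*

*Proof.* (a) By (4.3), $\Delta c^\top\Delta g\ge0$. Hence $\Delta c^\top J^\top\Delta w\ge-\delta\sqrt k\|\Delta c\|\|\Delta w\|$, and
$$\|\Delta p\|^2=\|\Delta w\|^2+\|\Delta c\|^2+2\Delta c^\top J^\top\Delta w\ge\tfrac12\|\Delta w\|^2+(1-2k\delta^2)\|\Delta c\|^2 .$$
Now use $2k\delta^2\le\delta$ and $\|\Delta T_s\|=(1-\delta)\|\Delta c\|$.

(b) The strict inequalities persist near $p$. Every element of $\mathcal C_{s'}$ is an element of $\mathcal C_s$ plus a nonnegative combination of the indicator vectors of the sets $\{s+1,\dots,j\}$, $s<j\le s'$. So (4.3) holds with $\mathcal C_{s'}$ in place of $\mathcal C_s$. □

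Put
$$a=\sqrt B/6,\qquad\zeta=2\varepsilon/a,\qquad\zeta'=6k/n,\qquad\varrho=\sqrt{\zeta'/\zeta}.$$
Then $n\zeta\zeta'\le0.036$, and $\varrho\le1$ by (4.1). Let $M$ be the symmetric matrix that multiplies $\mathbf 1$ by $\varrho$ and fixes $\mathbf 1^\perp$. Define $F$ by

$$u=100n\,M(p+T(p)),\qquad F(u)=-\mathbf 1+aM^{-1}(p-T(p)). \tag{4.5}$$

Since $T$ is a strict contraction, $I\pm T$ are bi-Lipschitz bijections. So $F$ is a well-defined Lipschitz homeomorphism. It is strongly monotone, because $\Delta u^\top\Delta F=100na(\|\Delta p\|^2-\|\Delta T\|^2)$.

**Lemma 4.2.** *For large $n$, $F$ satisfies Assumption A with $U=n^3$. If the level-$k$ data of $p$ have $c_k=0$, then the point $u$ in (4.5) is not an $\varepsilon$-solution.*

*Proof.* A solution exists because $F^{-1}$ is continuous and $\Omega$ is compact and convex. If $F(u)\in\Omega$, then $\|p-T(p)\|\le12\sqrt n$. Also $\|T(p)\|\le\sqrt{k+1}$. Hence $\|u\|_1\le1400n^2\le n^3$.

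For the second claim we construct a comparison point. Let $\omega=\delta/(1-\delta\sqrt k)\le2\delta$, and define
$$\bar\phi_1=1,\qquad\bar c_t=\bar\phi_t-\omega,\qquad\bar\phi_{t+1}=(1-\delta)\bar c_t .$$
Then $\bar\phi_{k+1}\ge1-3k\delta\ge1/2$ and $\bar c\in\mathcal C_k$. The point $\bar p=\sum_{t\le k}\bar\phi_tv_t$ has level-$k$ data $c=\bar c$, $w=\omega J\mathbf 1$, $g=0$. So
$$T(\bar p)=\bar m+\bar\phi_{k+1}f_{k+1},\qquad\text{where }\bar m=\sum_{t\le k}\bar\phi_tf_t .$$

Put $\bar x=\bar p+\bar m$ and $\bar y=\bar p-\bar m$. These are the sums of $2\bar\phi_tv_t$ over the positive and the negative links $t\le k$, respectively. They are orthogonal to each other and to $\mathbf 1$. The entries of $v_t$ lie between $-3\sqrt{|S_t|}/n$ and $\sqrt{2/|S_t|}$, and are positive only on $S_t$. With (4.1), this gives

$$\bar x_i\ge-\zeta',\qquad-\varepsilon\le a\bar y_i\le1/2. \tag{4.6}$$

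Now let $c_k=0$ at $p$, so that $T(p)\perp f_{k+1}$. Put
$$X=\frac u{100n},\qquad Y=\frac{F(u)+\mathbf 1}a,\qquad\chi=\frac{\mathbf 1^\top p}{\sqrt n}.$$
Apply (4.4) to $p$ and $\bar p$. Since $\|\Delta w\|\ge|\chi|$, we obtain

$$(X-\bar x)^\top(Y-\bar y)=\|p-\bar p\|^2-\|T(p)-\bar m\|^2\ge\tfrac14+\tfrac12\chi^2. \tag{4.7}$$

Suppose that $u$ is an $\varepsilon$-solution, and write $e=e(u)$. By (2.1), $-\varepsilon\le aY_i\le2+\varepsilon$ for all $i$. Moreover $aY_i\le\varepsilon$ if $u_i>e_i$, and $aY_i\ge2-\varepsilon$ if $u_i<e_i$.

By (4.6), the vector $Y'=\bar y+\zeta\mathbf 1$ satisfies $\varepsilon\le aY_i'\le2-\varepsilon$. Hence $(u-e)^\top(Y-Y')\le0$, and so $X^\top(Y-Y')\le2\varepsilon/(100a)\le0.06$. Using $\mathbf 1^\top X=\varrho\sqrt n\chi$, we get
$$X^\top(Y-\bar y)\le0.06+\sqrt{n\zeta\zeta'}\,\chi .$$
Similarly, $\bar x+\zeta'\mathbf 1\ge0$ and $\mathbf 1^\top Y=\sqrt n\chi/\varrho$ give
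$$-\bar x^\top(Y-\bar y)=-(\bar x+\zeta'\mathbf 1)^\top Y+\zeta'\mathbf 1^\top Y\le\tfrac12n\zeta\zeta'+\sqrt{n\zeta\zeta'}\,\chi .$$
The two bounds sum to at most $0.06+2.5\,n\zeta\zeta'+\chi^2/2\le0.15+\chi^2/2$. This contradicts (4.7). □

### 4.2. The Progress of a Query

Under (4.5), an implicit step becomes $p-T(p)+H'(p+T(p))=z'$, where $H'=100nMHM/a$. The matrix $C=(I+H')^{-1}(I-H')$ has norm at most one. An evaluation corresponds to $C=-I$. So every query amounts to choosing $C$ with $\|C\|\le1$ and a vector $z$, and receiving the solution of

$$p=CT(p)+z \tag{4.8}$$

together with the germ of $T$ at $p$.

**Lemma 4.3.** *Let $s\ge1$ and $s'=s+r\le k$. Condition on the first $s$ links, and let $(C,z)$ be determined by them. Let $p=CT_{s'-1}(p)+z$, with level-$(s'-1)$ data $c,w,g$. Then $g_{s'}<0$ with probability $1-o(1)$.*

*Proof.* For $s\le t<s'$, let $p^t$ solve $p^t=CT_t^\circ(p^t)+z$, and let $w^t$ be the vector $w$ of its level-$t$ data. Let $R_t$ project onto $\{v_1,\dots,v_t\}^\perp$, and let $\Pi_t$ project onto the span of $R_tCf_1,\dots,R_tCf_t$. These objects depend only on the first $t$ links. Put $\kappa_l=v_l^\top Cf_l$ and $\kappa_l^+=\max\{\kappa_l,0\}$.

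We claim that the following hold together with probability $1-o(1)$:

- (i) $|v_l^\top w^t|\le\delta\|w^t\|$ and $\|\Pi_tv_l\|\le n^{-1/8}$ for $s\le t<l\le s'$;
- (ii) $|v_l^\top Cv_j|\le\delta/(2r)$ for distinct $l,j\in(s,s']$;
- (iii) $\prod_{l=s+1}^{s'}(\kappa_l^++1/4)<\delta/2$.

By (4.2) and Markov's inequality, (i) or (ii) fails with probability $O(r^4/(n\delta^2)+r^2n^{-1/4})$. This is $o(1)$ by (4.1).

By the last property in (4.2), $\kappa_l$ has mean zero given the earlier links. Since $|\kappa_l|\le1$, the conditional mean of $\kappa_l^+$ is at most $1/2$. So the product in (iii) has mean at most $(3/4)^r\le1/n=o(\delta)$. This proves the claim.

Assume (i)–(iii), and fix $t\in[s,s')$. By (i) and Lemma 4.1(b), $T_{s'-1}(p^t)=T_t(p^t)$, with the same data. The vectors
$$T_{s'-1}(p)-T_t^\circ(p^t)\qquad\text{and}\qquad\Delta T:=T_{s'-1}(p)-T_{s'-1}(p^t)$$
differ only in their $f_{t+1}$-coordinate, which is $\phi_{t+1}$ for the first vector. Hence $\|p-p^t\|^2\le\|\Delta T\|^2+\phi_{t+1}^2$. Comparing with (4.4) gives

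$$\|w-w^t\|\le2c_t. \tag{4.9}$$

Next, for some $\xi$ in the range of $\Pi_t$,
$$R_t(w-w^t)+\sum_{j>t}c_jv_j=R_t(p-p^t)=\xi+R_tC\sum_{j>t}\phi_jf_j .$$
Each sum has at most $r$ nonzero coefficients, all in $[0,c_t]$. So $\|\xi\|\le(2+2\sqrt r)c_t$.

Take the inner product of the last equality with $v_l$, where $t<l\le s'$. We have $v_l^\top p^t=v_l^\top w^t\le\delta\|w\|+2\delta c_t$ by (i) and (4.9). Using also (ii) and $g_l=v_l^\top p-c_l-\delta(1+\|w\|)$, we obtain

$$g_l\le\kappa_l\phi_l-c_l+\gamma c_t-\delta/2,\qquad\gamma:=2\delta+(2+2\sqrt r)n^{-1/8}. \tag{4.10}$$

For large $n$, $r\gamma\le1/4$.

Suppose $c_{t+1}>0$, and let $j$ be the last index with $c_j=c_{t+1}$. Lowering $c_{t+1},\dots,c_j$ by the same small amount keeps $c$ in $\mathcal C_{s'-1}$. So $\sum_{l=t+1}^jg_l\ge0$ by (4.3). For $t+2\le l\le j$ we have $\kappa_l\phi_l\le c_{l-1}=c_l$. Summing (4.10) therefore gives
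$$c_{t+1}\le(\kappa_{t+1}^++1/4)\,c_t .$$
This also holds when $c_{t+1}=0$.

Finally, apply (4.10) with $t=s'-1$ and $l=s'$. Since $c_s\le1$, we get
$$g_{s'}\le\prod_{l=s+1}^{s'}(\kappa_l^++1/4)-\delta/2<0.\qquad\square$$

**Theorem 4.4.** *There is $n_0$ such that the following holds for $n\ge n_0$ and $0<\varepsilon\le1/2$. For every randomized method that makes at most*

$$\frac{\min\{(n/\varepsilon)^{1/3},\sqrt n\}}{10\ln^4n}$$

*queries, there is a Lipschitz, strongly monotone $F$ satisfying Assumption A with $U=n^3$ on which the method returns an $\varepsilon$-solution with probability less than $1/2$.*

*Proof.* For $\varepsilon<n^{-1/2}$, use the mappings built for $\varepsilon=n^{-1/2}$. So assume $\varepsilon\ge n^{-1/2}$. Add a final query that evaluates $F$ at the output. Fix the random seed of the method, and extend the method arbitrarily so that every finite list of answers determines a next query.

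We reveal the links in blocks while maintaining a list of tentative answers, initially empty. Let $I=k/r-1$. In round $i=1,\dots,I$, put $s=ri$ and $s'=s+r$, and proceed as follows.

1. Let $(C,z)$ be the query that follows the current list. Reveal the links $s+1,\dots,s'$, and form $p,w,g$ as in Lemma 4.3.
2. If $g_{s'}<0$, call the round *successful*, and append $p$ and the germ of $T_{s'-1}$ at $p$ to the list.
3. Define $N_i$ as the least $j\ge1$ with $s'+j\le k$ and $\sum_{l=s'+1}^{s'+j}v_l^\top w>\delta j\|w\|$. Put $N_i=0$ if there is no such $j$. This number depends on links that are not yet revealed.
4. If the links revealed so far show that $N_{i'}>0$ for a listed answer from some round $i'$, delete that answer and all later ones.

At the start of a round, the list depends only on the first $s$ links. So Lemma 4.3 applies, and the expected number of unsuccessful rounds is $o(I)$.

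Given the first $s'$ links, the sums in step 3 form a martingale whose increments have variance at most $2\|w\|^2/n$. By Kolmogorov's inequality,
$$\mathbb P(2^j\le N_i<2^{j+1})\le\frac4{n\delta^22^j}.$$
Hence $\mathbb EN_i\le8\log_2(2k)/(n\delta^2)=o(1)$.

If $N_i>0$, this is discovered in round $i+\lceil N_i/r\rceil\le I$. It causes at most $1+\lceil N_i/r\rceil\le2N_i$ deletions. So the expected number of deletions is also $o(I)$. By Markov's inequality, the final list has length at least $I/2$ with probability $1-o(1)$.

Every surviving answer has $g_{s'}<0$ and $N_i=0$, so $\sum_{l=s'}^jg_l<0$ for $s'\le j\le k$. By Lemma 4.1(b), $T=T_{s'-1}$ near $p$, and $c_k=0$. The answer is therefore the true answer to (4.8), and by Lemma 4.2 it is not an $\varepsilon$-solution.

The answers preceding a surviving answer have not changed since it was appended. By induction, the final list is an initial segment of the true run. For large $n$, $I/2$ exceeds the permitted number of queries by more than one. So for each seed the method succeeds with probability $o(1)$ over the links. Averaging over the seed gives the required $F$. □

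## 5. Application to $\ell_\infty$ Regression

Let $Q\in\mathbb R^{n\times d}$ have rank $d$, let $c\in\mathbb R^n$, and put $\mathrm{OPT}=\min_x\|Qx-c\|_\infty$. A *solve* is the solution of one linear system with matrix $Q^\top WQ$, where $W\ge0$ is diagonal and $Q^\top WQ$ is nonsingular. In this section, $L=\ln(n/\varepsilon)$.

We use one published result, the sketching method of Spielman and Srivastava [22], in its standard form for general matrices. If $q_i^\top$ are the rows of $Q$, then $O(\ln(n/\eta))$ solves yield factor-two estimates of all the numbers $q_i^\top(Q^\top WQ)^{-1}q_i$, with probability at least $1-\eta$.

**Theorem 5.1.** *For $0<\varepsilon\le1/2$, a point $x$ with $\|Qx-c\|_\infty\le(1+\varepsilon)\mathrm{OPT}$ can be found*

*(a) deterministically, with $O(L^4\min\{(n/\varepsilon)^{1/3},\sqrt n\})$ solves;*

*(b) with probability at least $1-1/n$, with $O(L^5((d/\varepsilon)^{1/3}+1/\varepsilon))$ solves.*

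*Proof.* Fix a guess $t>0$. Let $\mathcal W=\{(Qx-c)/t:x\in\mathbb R^d\}$, let $y^0$ be its point of least norm, and let $\Pi$ project onto the range of $Q$. The mapping
$$F(u)=y^0+\Pi u$$
is monotone with range $\mathcal W$. Moreover, $y=F(u)$ holds exactly when $y\in\mathcal W$ and $\Pi(y-u)=0$.

So for diagonal $H$, the value $y=F(u)$ in (1.2) minimizes $\|y\|^2+(y-z)^\top H^{-1}(y-z)$ over $\mathcal W$, and $u=H^{-1}(z-y)$. An implicit step therefore costs one solve.

Suppose $t\ge(1+\varepsilon)\mathrm{OPT}$. Then some $\bar y\in\mathcal W$ has $\|\bar y\|_\infty\le1-\varepsilon/2$. Let $\hat y$ be the point of least norm in $\mathcal W\cap\Omega$. Its optimality conditions give a solution $\hat u$ of (1.1) with $F(\hat u)=\hat y$. Since $\hat u^\top\hat y=-\|\hat u\|_1$,
$$\tfrac\varepsilon2\|\hat u\|_1\le\hat u^\top(\bar y-\hat y)=\hat y^\top(\bar y-\hat y)\le n/4 .$$
So Assumption A holds with $U=n/\varepsilon$. By (2.1), an $\varepsilon$-solution gives $x$ with $\|Qx-c\|_\infty\le(1+\varepsilon)t$.

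For an arbitrary guess, run the method within its step bound and accept $t$ if it produces such an $x$. One ordinary least-squares solve determines $\mathrm{OPT}$ within a factor $\sqrt n$, and settles the case $\mathrm{OPT}=0$. Bisection on a geometric grid of ratio $1+\varepsilon$ then finds an accepted $t\le(1+\varepsilon)^2\mathrm{OPT}$ in $O(L)$ runs. Replacing $\varepsilon$ by $\varepsilon/7$ gives the stated accuracy.

For (a), use Theorem 3.5, which needs no further solves. For (b), use Theorem 3.4 with $Z=AQ$. Each projection in (S1) or (S2) costs one solve. Each estimate of $\ell$, including those in Lemma 2.2, costs $O(L)$ solves when its failure probability is a sufficiently high power of $\varepsilon/n$. A union bound finishes the proof. □

## 6. Conclusions

For continuous monotone variant variational inequalities on a box, with a known polynomial bound on the size of a solution, the worst-case number of implicit steps is $\min\{(n/\varepsilon)^{1/3},\sqrt n\}$ up to logarithmic factors. Deterministic rules with diagonal matrices attain this bound. Full matrices, randomization and derivative information improve it by at most logarithmic factors.

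The bounds count exactly solved subproblems, not arithmetic operations. The constants are large, and the method has not been tested numerically. The lower bound uses nonlinear mappings, so it does not show that Theorem 5.1 is optimal for regression.
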